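# The Price of Not Knowing the Network in Stochastic Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic bandit with side observations, pulling an arm also reveals the rewards of its neighbors in an undirected graph. We ask how much is lost by a *local* policy, one that is never given the graph and sees only the neighborhoods of the arms it pulls. The question matters in social networks, where there may be far more arms than rounds. We determine the answer up to absolute constants. One local policy is within a factor $O((\ln K/\ln\ln K)^{1/3})$ of the minimax expected regret of policies that know the graph, on every graph with $K$ arms and at every horizon. No local policy achieves a factor of smaller order, even if it knows the graph up to relabeling. When the regret must be controlled with high confidence instead of in expectation, a second local policy loses only a constant factor. Both policies rely on the symmetry of the graph: for directed graphs the loss is polynomial in $K$.

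## 1 INTRODUCTION

A player in the stochastic multi-armed bandit problem pulls one of $K$ arms in each of $n$ rounds. Her *regret* is the reward she gives up by not always pulling the best arm. Caron, Kveton, Lelarge and Bhagat [3] added a graph to this model, so that a pull also reveals the rewards of the neighboring arms. Their arms are the users of a social network, and their aim was to make learning feasible when $K$ is very large. They observed that their policies use only neighborhoods, and asked which graph structure should replace the cliques of their analysis.

Later work has followed two lines. Policies that do not know the graph have guarantees in terms of its independence number. Policies that know it can do much better on large graphs, by deliberately pulling well-connected arms with poor rewards. We call such arms *hubs*. On a star, the regrets of these two kinds of policies can differ by a power of $K$. One could learn the graph by pulling every arm once, but this is impossible when $K>n$.

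We determine how much of this difference is unavoidable. Let $R^*(G,n)$ be the minimax expected regret when the graph $G$ is known, and let

$$\rho:=\left(\frac{\ln K}{\ln\ln K}\right)^{1/3}.$$

We prove three results. First, we give a policy SIEVE-N that receives only $K$ and $n$ and satisfies

$$\mathbb E[R(n)]\le C\rho\,R^*(G,n)\tag{1}$$

for every graph and all reward distributions, where $C$ is an absolute constant. Second, we construct a graph that forces every such policy to lose a factor of order $\rho$, so (1) is tight. Third, we give a policy VOTE-N whose regret at confidence $1-\delta$, for any $\delta\le 1/(Kn)$, is within an absolute constant of the best guarantee possible with a known graph. It also satisfies a gap-dependent bound, in terms of weighted fractional domination, with no additive term linear in $K$.

Both policies start from one observation. In an undirected graph, pulling an arm reveals every arm that *could have observed it*. Each arm we need to learn about can therefore vote for its neighbors, and hubs emerge from the votes.

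## 2 RELATED WORK

Mannor and Shamir [14] introduced side observations for adversarial rewards, and Caron et al. [3] treated stochastic rewards. Cohen et al. [5] obtained stochastic regret $\widetilde O(\sqrt{\alpha n})$ without access to the graph, where $\alpha$ is the independence number. Lykouris et al. [13] proved similar guarantees for the UCB-N policy of [3]. Esposito et al. [7] learn an unknown random graph by cycling through all arms, which takes at least $K$ rounds.

For a known graph, linear programs give sharper gap-dependent bounds [2, 15, 16]. The program in our Section 4 is that of Marinov et al. [15], up to constants. Logarithmic factors in the minimax regret are studied in [4, 6].

The work closest to ours is by Kocák and Carpentier [11]. They showed that $\sqrt{\alpha n}$ can be far from the minimax regret when $n\ll\alpha^3$. They also attained the minimax regret of every graph at every horizon up to polylogarithmic factors, even against an adversary. Their algorithm needs the whole graph. Ours is for stochastic rewards, needs no graph, and loses a sublogarithmic factor that we prove optimal. We use their family of hard instances, and the first part of our Lemma 1 is a form of their lower bound.

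Learning a cover by reweighting the sets that contain a random uncovered element is the idea of LearnOrCover, by Gupta et al. [10]. Borgs et al. [1] find dominating sets from local information in a different query model. Pulling a random arm among those still to be observed is the sampling rule of [5]. The product potential in Section 4 is due to Koufogiannakis and Young [12], following Grigoriadis and Khachiyan [9]. The halving procedure in Section 3.1 is a variant of median elimination [8].

## 3 SIDE OBSERVATIONS ON AN UNKNOWN GRAPH

Let $G$ be an undirected graph on $V=\{1,\dots,K\}$, and let $N(i)$ consist of $i$ and its neighbors. The rewards $X_{i,t}\in[0,1]$ are independent, and those of arm $i$ have a fixed distribution with mean $\mu_i$. Pulling $I_t$ in round $t$ reveals the pairs $(j,X_{j,t})$ for $j\in N(I_t)$. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, the regret is $R(n)=\sum_{t\le n}\Delta_{I_t}$.

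For a possibly randomized policy $\mathcal A$, let $R_{\mathcal A}(G,n)$ be the supremum of $\mathbb E[R(n)]$ over all reward distributions. Then $R^*(G,n):=\inf_{\mathcal A}R_{\mathcal A}(G,n)$, where the policy may depend on $G$. A policy is *local* if it does not depend on $G$. It may depend on $K$ and $n$. We define

$$\mathrm{Price}(K):=\sup_{n\ge1}\ \inf_{\mathcal A\text{ local}}\ \max_G\ \frac{R_{\mathcal A}(G,n)}{R^*(G,n)}.$$

| | |
|---|---|
| $L,\ \lambda$ | $\ln K$ and $\ln\ln K$, so that $\rho^3=L/\lambda$ |
| $T_i(t),\ O_i(t)$ | numbers of pulls and observations of arm $i$ in $t$ rounds |
| $x(S)$ | $\sum_{i\in S}x_i$ |
| $\varepsilon$ | $16R^*(G,n)/n$ |
| $a,\ d$ | $\varepsilon^2n$ and $\varepsilon^3n$ |
| $\mathrm{dens}(W)$ | $\lvert W\rvert^{-2}\sum_{i\in W}\lvert N(i)\cap W\rvert$ |

Table 1: Notation

**Theorem 1.** $\mathrm{Price}(K)=\Theta\big((\ln K/\ln\ln K)^{1/3}\big)$.

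This follows from Theorems 2 and 3 below.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $K$ exceeds an absolute constant. For bounded $K$ the price is bounded: the first round alone gives $R^*\ge1/2$, and the graph can be read in $K$ rounds.

We use Ville's inequality: a nonnegative supermartingale started at $v$ ever reaches $v/p$ with probability at most $p$. Since each pull is chosen before the rewards of its round are drawn, we may regard the observations that a procedure makes of an arm as successive terms of an i.i.d. sequence drawn in advance.

### 3.1 LOWER BOUND

We build a network in which every small group of users has a common friend. A policy that knows the network can then observe any such group in one pull. A local policy cannot find that friend, because decoys vastly outnumber it.

**Theorem 2.** *There are a graph $G$ on $K$ arms and an integer $s=\Theta(\rho^3)$ such that, for every $n\ge n_0:=\lfloor s^3/16\rfloor$:*

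1. *$R^*(G,n)\le C(sn)^{2/3}$;*
2. *every local policy $\mathcal A$ has $R_{\mathcal A}(G',n)\ge 2n_0/3$ for some relabeling $G'$ of $G$.*

*Taking $n=n_0$ gives $\mathrm{Price}(K)\ge c\rho$.*

*Proof.* Let $s$ be the largest integer with $s^3+2s^{6s}\le K$. Then $L=\Theta(s\ln s)$ and $s=\Theta(\rho^3)$. Take $M=s^3$ pairwise nonadjacent arms, called *targets*. The other arms are hubs and form a clique. The *type* of a hub is the set of targets adjacent to it. For each set $B$ of at most $s$ targets, create $M^{2(s-|B|)}$ hubs of type $B$. This uses at most $\sum_{y=0}^sM^{2s-y}\le2s^{6s}$ hubs. Give all remaining arms type $\emptyset$.

*Known graph.* Let $\tau=\lceil(n/s^2)^{2/3}\rceil$, and start with all targets as candidates. In stage $j=1,\dots,\lceil\log_2M\rceil$, split the candidates into as few groups of size at most $s$ as possible. For each group, pull a hub of that type $\tau j^3$ times. Keep the better half of the candidates, rounded up, according to their empirical means in this stage.

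Suppose the best mean among the candidates drops by more than $y$ in stage $j$. Then either the best candidate was underestimated by $y/2$, or at least half the candidates were overestimated by $y/2$. By the inequalities of Hoeffding and Markov, this has probability at most $3e^{-\tau j^3y^2/2}$. The expected drop over all stages is therefore at most $C\sum_j(\tau j^3)^{-1/2}\le C\tau^{-1/2}$.

Next pull a hub adjacent to the last candidate $\lceil\tau L\rceil$ times. This observes that candidate and all hubs. Commit to the empirically best of them, which loses a further $C\tau^{-1/2}$ per round in expectation. The exploration takes at most $C\tau(M/s+\ln^4M+L)\le C\tau s^2$ rounds. Thus $R^*\le C(\tau s^2+n\tau^{-1/2})\le C(sn)^{2/3}$.

*Unknown graph.* Permute the labels of the hubs uniformly at random and fix the policy's random seed. Run the policy for $n_0$ rounds with all rewards equal to zero.

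Suppose it is about to pull a hub for the first time, and let $B$ be the set of previously pulled targets adjacent to that hub. Given the history, the unpulled hubs with this same set $B$ are exchangeable. So the type of the chosen hub is a uniform draw from their types.

If $|B|=s$, the type is $B$. Otherwise, at least $M^{2(s-|B|)}-n_0\ge\frac12M^{2(s-|B|)}$ of these hubs have type exactly $B$. The number whose type strictly contains $B$ is at most

$$\sum_{y\ge1}M^yM^{2(s-|B|-y)}\le\frac2M\,M^{2(s-|B|)}.$$

Hence the pull observes an unpulled target with probability at most $4/M$. With probability at least $3/4$ this never happens in $n_0$ rounds, and then at most $n_0\le M/16$ targets are observed.

Now give reward $1$ to one target, chosen uniformly and independently. The run is unchanged until that target is observed. With probability at least $\frac34\cdot\frac{15}{16}>\frac23$ it is not observed in the first $n_0$ rounds, and the regret is at least $n_0$. Averaging over the seed, some labeling and some target give the claim. □

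### 3.2 DENSE SETS AND HUBS

To compete with $R^*(G,n)$, we first ask what its value says about the graph. In this subsection we assume $\varepsilon\le1/4$. Otherwise $n<64R^*$, and every policy is within a constant factor of optimal.

**Lemma 1.** *Let $\pi$ be a probability distribution on $S\subseteq V$, with largest entry $\pi_{\max}$. Let $f_1=\max_{j\in S}\pi(N(j))$ and $f_2=\max_{j\in V}\pi(N(j))$. With $c_0=1/6000$,*

$$F:=af_1+df_2\ \ge\ c_0\max\Big\{1,\ \ln\frac1{aL\pi_{\max}}\Big\}.$$

*Proof.* Under $\mathbb P_0$, the arms in $S$ are Bernoulli$(1/2)$ and all others have reward $0$. Under $\mathbb P_i$, for $i\in S$, the mean of arm $i$ is raised to $1/2+\varepsilon$. Both Kullback–Leibler divergences between these two Bernoulli laws are at most $4\varepsilon^2$.

Take a policy with worst-case expected regret at most $2R^*=\varepsilon n/8$, and treat its seed as part of the initial history. Let $E_i=\{T_i(n)>n/2\}$. These events are disjoint. Under $\mathbb P_i$, the regret is at least $\varepsilon n/2$ if $E_i$ fails or if more than $\varepsilon n$ pulls fall outside $S$. Modify the policy so that, when it is about to exceed $\varepsilon n$ outside pulls, it switches permanently to a fixed arm of $S$. By Markov's inequality, the modified policy satisfies

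$$\mathbb P_i(E_i)\ge3/4\quad\text{for all }i\in S,\qquad\sum_{j\notin S}T_j(n)\le\varepsilon n\quad\text{always}.\tag{2}$$

*The constant bound.* We have $\sum_i\pi_iO_i(n)=\sum_t\pi(N(I_t))\le nf_1+\varepsilon nf_2$, so $\sum_i\pi_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4F$. If $\pi_{\max}\le1/2$, the inequalities of Pinsker and Jensen give

$$\tfrac14\le\sum_i\pi_i\big(\mathbb P_i(E_i)-\mathbb P_0(E_i)\big)\le\sqrt{2F},$$

so $F\ge1/32$. Applying this to the uniform distribution on two arms, and using $d\le a/4$, shows that $a\ge1/40$. If $\pi_{\max}>1/2$, then $f_1>1/2$. In both cases $F\ge1/80$.

*The logarithmic bound.* Let $k=\ln(1/(aL\pi_{\max}))$, and assume $k>1$. Note that $e^k\le40K/L\le K$. The idea is that no adaptive policy can concentrate the posterior distribution of the best arm on a single neighborhood.

Let $Z_i(t)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds. Each observation of $i$ multiplies it by $1\pm2\varepsilon$. Let $\tau_i$ be the first time that $Z_i\ge e^k$, and put

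$$v_i(t)=\pi_iZ_i(t\wedge\tau_i)\le b:=\frac2{aL},\qquad y_j(t)=\sum_{i\in N(j)\cap S}v_i(t).$$

Under $\mathbb P_0$, the increments of the $v_i$ in a round are conditionally independent and centered. So $\prod_{i\in N(j)\cap S}(1+v_i(t)/b)$ is a martingale for each $j$. It starts at no more than $e^{\pi(N(j))/b}$. It is at least $2^{y_j(t)/b}$, because $1+v\ge2^v$ on $[0,1]$.

Let $\sigma$ be the first time that $y_j>2\pi(N(j))+9/a$ for some $j$. At that time the $j$-th martingale exceeds $K^3$ times its initial value. Ville's inequality and a union bound give $\mathbb P_0(\sigma\le n)\le K^{-2}$.

Let $\nu_i=\min\{\tau_i,\sigma,n\}$. A change of measure and (2) give

$$\sum_i\pi_i\mathbb E_i[O_i(\nu_i)]\le\mathbb E_0\sum_{t=1}^ny_{I_t}(t-1)\mathbf 1\{t\le\sigma\}\le2nf_1+2\varepsilon nf_2+\frac{9n}a.$$

By Wald's identity, $\sum_i\pi_i\mathbb E_i[\ln Z_i(\nu_i)]\le8F+36$. The negative part of $\ln Z_i(\nu_i)$ has $\mathbb P_i$-expectation at most $1$, since $x\ln(1/x)\le1$. Therefore

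$$\sum_i\pi_i\mathbb P_i\big(\tau_i\le\min\{\sigma,n\}\big)\le\frac{8F+37}k.$$

If $\tau_i>\min\{\sigma,n\}$, then either $\sigma\le n$ and $\sigma<\tau_i$, or $\tau_i>n$. Changing measure again,

$$\mathbb P_i(\sigma\le n,\ \sigma<\tau_i)\le\frac{e^k}{K^2}\le\frac1K,\qquad\sum_i\pi_i\mathbb P_i(E_i,\ \tau_i>n)\le e^k\pi_{\max}\le\frac{40}L.$$

With (2), this yields $3/4\le(8F+37)/k+1/K+40/L$. For large $K$ we get $k/2\le8F+37\le2968F$, where the last step uses $F\ge1/80$. □

The next lemma gives the structure that takes the place of cliques in our analysis. A set of arms is either dense, or is covered well by one distribution over hubs, along with all its large subsets. Both alternatives become stronger as the set grows, at the rate

$$k(M):=\max\Big\{1,\ \ln\frac M{2aL}\Big\}.$$

**Lemma 2.** *Let $M,r\ge1$, and let $W\subseteq V$ satisfy $M\le|W|\le rM$ and*

$$\mathrm{dens}(W)\le\frac{c_0k(M)}{8r^2a}.\tag{3}$$

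*Then there is a distribution $x$ on $V$ such that, for every $W'\subseteq W$ with $|W'|\ge M$,*

$$\frac1{|W'|}\sum_{i\in W'}x(N(i))\ge\frac{c_0k(M)}{4d}.$$

*Proof.* Let $S$ be the set of $j\in W$ with $|N(j)\cap W|\le2r^2M\,\mathrm{dens}(W)$. These degrees sum over $W$ to at most $r^2M^2\mathrm{dens}(W)$, so $|W\setminus S|\le M/2$. Let $\Pi$ be the set of distributions on $S$ with entries at most $2/M$. It is nonempty, compact and convex.

For $\pi\in\Pi$ we have $af_1\le4ar^2\mathrm{dens}(W)\le c_0k(M)/2$. Lemma 1 then gives $f_2\ge c_0k(M)/(2d)$. By the minimax theorem, one distribution $x$ satisfies

$$\sum_i\pi_i\,x(N(i))=\sum_jx_j\,\pi(N(j))\ge\frac{c_0k(M)}{2d}\qquad\text{for all }\pi\in\Pi.$$

Apply this to the uniform distribution on $W'\cap S$, a set with at least $|W'|/2\ge M/2$ elements. □

### 3.3 SIEVE-N POLICY

SIEVE-N locates $\mu^*$ by comparing arms with a sequence of thresholds. A *test* of an arm with parameters $(\theta,h,m)$ adds up $X-\theta$ over successive observations $X$ of that arm. It ends when the sum leaves $(-h,h)$ or after $m$ observations. The arm *fails* if the final sum is at most $-h$, and *passes* otherwise.

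Algorithm 1 completes the tests of all but a $1/r$ fraction of a set $U$, where $r\in[4,L]$ is a parameter. It combines three actions: voting, pulling an arm under test, and pulling a hub. Their probabilities are chosen so that each has constant expected cost.

**Algorithm 1** Sieve$(U,\theta,h,m)$

```
start a new test for each arm of U
W denotes, at all times, the arms whose test is still running
q ← uniform distribution on V;  M ← max{1, |U|/r}
while |W| ≥ M do                                  (one step)
  draw I uniformly from W
  pull I once to read N(I), and discard the rewards
  do at most one of the following, feeding the running tests:
    with probability 1/h, pull I until its test ends
    with probability 1/m, draw J from q and pull it m times
  multiply q_j by r for all j ∈ N(I), and normalize q
end while
return the set P of arms that passed, and W
```

Algorithm 2 guesses the attainable regret per round, $\gamma$. It abandons a run and doubles $\gamma$ as soon as the run asks for more than $\gamma n$ steps in total. It stops, wherever it is, at round $n$.

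**Algorithm 2** SIEVE-N

```
for γ = 1/n, 2/n, 4/n, ... do                     (one run)
  ℓ ← 0;  z ← 1/5;  champion ← arm 1
  while z ≥ γ do                                  (one phase)
    θ ← ℓ + 3z;  h ← ln(Lz/γ)/z;  m ← ⌈2h/z⌉;  U ← V
    while U ≠ ∅ do
      (P, W) ← Sieve(U, θ, h, m)
      if |P| > |U|/r then
        champion ← uniform element of P;  ℓ ← ℓ + z;  break
      end if
      U ← P ∪ W
    end while
    z ← 4z/5
  end while
  pull the champion in all remaining rounds
end for
```

Between consecutive sieves of a phase, $|U|$ shrinks by a factor of at least $r/2\ge\sqrt r\ge2$. A phase therefore has at most $2L$ sieves.

**Theorem 3.** *For every graph, horizon and choice of reward distributions, SIEVE-N with $r=L^{1/4}$ satisfies*

$$\mathbb E[R(n)]\le C\rho\,R^*(G,n).$$

*With $r=4$, and whenever $\varepsilon\le1/4$, it satisfies*

$$\mathbb E[R(n)]\le C\lambda\big(1+\varepsilon^2L\ln(1/\varepsilon)\big)R^*(G,n).$$

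The proof uses two lemmas. The first says that a run is cheap even when its guess is too small. The second bounds the number of steps that a sieve needs.

**Lemma 3.** *Given the history before it, the run with parameter $\gamma$ has expected regret at most $44\gamma n$, including any pulls of its champion.*

*Proof.* Put $u=\ell+5z$. A phase that selects a champion replaces $[\ell,u]$ by $[\theta-2z,u]$. A phase that empties $U$ replaces it by $[\ell,\theta+z]$. These intervals are nested, starting from $[0,1]$. Let $\eta=e^{-8hz}=(\gamma/(Lz))^8$. Then $2Lr\eta\le(\gamma/z)^2$, and the sum of $\gamma^2/z$ over the phases is at most $5\gamma$.

*Errors of a test.* Consider an i.i.d. random walk with drift $-v<0$ whose increments lie in an interval of length one. By Hoeffding's lemma and Ville's inequality, it reaches $h$ with probability at most $e^{-8hv}$. So an arm with mean at least $\theta+z$ fails with probability at most $\eta$.

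If an arm passes, the sum of $X-\theta+z$ over its test is at least $h$, because $zm\ge2h$. So an arm with mean $\theta-2z-y$, where $y\ge0$, passes with probability at most $\eta e^{-8hy}$. Since $ye^{-8hy}\le1/h\le z$, every arm satisfies

$$(\theta-2z-\mu_i)_+\,\mathbb P(i\text{ passes})\le\eta z.\tag{4}$$

*The lower end.* The *deficit* of a newly selected champion is $(\theta-2z-\mu_{\rm champion})_+$. Given $P$, a sieve selects each member of $P$ with probability at most $r/|U|$. By (4), the expected deficit created is at most $r\eta z$ per sieve, hence at most $\gamma^2/z$ per phase and $5\gamma$ per run. The value $\ell$ changes only when a champion is selected. So $(\ell-\mu_{\rm champion})_+$ never exceeds the sum of the deficits.

*The upper end.* Let $\xi$ be the largest value of $(\mu^*-u)_+$ during the run. If $\xi>0$, consider the first phase after which $u<\mu^*$. In that phase $\mu^*>\theta+z$, and a fixed optimal arm failed one of at most $2L$ tests. Since the intervals are nested, $\xi\le5z$ for the value $z$ of that phase. Hence $\mathbb E[\xi]\le\sum_{\rm phases}5z\cdot2L\eta\le25\gamma$.

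*The regret.* The regret of a round is at most $\xi+(u-\mu_{I_t})$. The first term contributes at most $25\gamma n$ in expectation. While the champion is being pulled we have $u-\ell<5\gamma$, so the second term contributes at most $10\gamma n$ in those rounds.

In the remaining rounds we may replace $\mu_{I_t}$ by $X_{I_t,t}$ without changing the expectation. While $I$ is pulled until its test ends, the test sum falls by at most $2h+1$. So the sum of $u-X_{I_t,t}$ over these pulls is at most $2h+1+2zm\le7h$, even if the horizon interrupts them. Any other pull contributes at most $1$. The expected contribution of a step is therefore at most $1+7h/h+m/m=9$, and there are at most $\gamma n$ steps. □

**Lemma 4.** *Let $\varepsilon\le1/4$. The number $H$ of steps in an uninterrupted call of Sieve satisfies $\mathbb E[H]\le4h|U|\ln r$ and*

$$\mathbb E[H]\le\frac C{k(M)}\left(r^2ha\ln r+rmd+\frac{dL}{\ln r}\right).$$

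*Proof.* Condition on the sequences that feed the tests, so that each test has a fixed length of at most $m$. In this proof $t$ indexes steps. Let $W_t$ and $q_t$ be the values at the start of step $t$, let $I_t$ be the arm drawn from $W_t$, and let $\phi_t$ be the fraction of $W_t$ removed in that step. Put

$$g_t=\frac1{|W_t|}\sum_{i\in W_t}q_t(N(i)).$$

Pulling $I_t$ until its test ends also ends the test of each neighbor whose remaining length is no greater. Of two adjacent arms, at least one would remove the other in this way. So this action removes an expected fraction of at least $\mathrm{dens}(W_t)/2$. Pulling $J$ for $m$ rounds removes all of $N(J)\cap W_t$. By the symmetry of $G$, this is an expected fraction $g_t$. Thus

$$\mathbb E[\phi_t\mid\text{past}]\ge\frac{\mathrm{dens}(W_t)}{2h}+\frac{g_t}m.$$

In every step but the last, use $\phi_t\le\ln(|W_t|/|W_{t+1}|)$. This gives $\sum_t\phi_t\le\ln r+1\le2\ln r$, and hence

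$$\mathbb E\sum_{t\le H}\mathrm{dens}(W_t)\le4h\ln r,\qquad\mathbb E\sum_{t\le H}g_t\le2m\ln r.\tag{5}$$

The first claim follows because $\mathrm{dens}(W_t)\ge1/|U|$.

Let $t_0$ be the first step at which $W_t$ satisfies (3), or $H+1$ if there is none. By (5), $\mathbb E[t_0-1]\le Cr^2ha\ln r/k(M)$.

It remains to count the steps from $t_0$ on. The normalizing factor in step $t$ is at most $\exp(r\,q_t(N(I_t)))$. Each $q_j$ starts at $1/K$ and ends at no more than $1$. So for every arm $j$, on every sample path,

$$\ln r\sum_{t\le H}\mathbf 1\{j\in N(I_t)\}\le L+r\sum_{t\le H}q_t(N(I_t)).\tag{6}$$

If $t_0\le H$, let $x$ be the distribution that Lemma 2 gives for $W_{t_0}$. Average (6) over $j\sim x$, and keep only the steps $t\ge t_0$ on the left. At each such step, $x$ is already determined and $I_t$ is uniform on a subset of $W_{t_0}$ of size at least $M$. Taking expectations and using (5),

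$$\ln r\cdot\frac{c_0k(M)}{4d}\,\mathbb E[H-t_0+1]\le L+2rm\ln r.$$

Adding the two counts proves the lemma. □

*Proof of Theorem 3.* We may assume $\varepsilon\le1/4$. We count the steps of a run with parameter $\gamma\le1/5$, allowed to continue past its budget and the horizon. A run with $\gamma>1/5$ has no steps.

Fix a phase. The sets $U$ of size at most $a$ have total size at most $2a$. By the first bound of Lemma 4, their sieves take at most $8ha\ln r$ expected steps.

Number the other sieves $j=0,1,\dots$ in increasing order of $|U|$. The $j$-th has $|U|>ar^{j/2}$, so

$$k(M)\ge\tfrac j2\ln r-\ln(2rL)\ge\tfrac j2\ln r-3\lambda.$$

This is at least $\frac j4\ln r$ once $j\ge12\lambda/\ln r$. On every sample path, these sieves therefore satisfy

$$\sum\frac1{k(M)}\le1+\frac{12\lambda}{\ln r}+\frac4{\ln r}\sum_{1\le j\le2L}\frac1j\le\frac{C\lambda}{\ln r}.$$

By Lemma 4, the phase takes at most $C(r^2\lambda ha+r\lambda md+\lambda dL/\ln^2r)$ expected steps.

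The values of $z$ form a geometric sequence bounded below by $\gamma$. So there are at most $C\ln(1/\gamma)$ phases, over which $\sum h\le C\lambda/\gamma$ and $\sum m\le C\lambda/\gamma^2$. Divide the expected number of steps by the budget $\gamma n$. By Markov's inequality, the run is abandoned with probability at most

$$C\left[r^2\lambda^2\frac{\varepsilon^2}{\gamma^2}+r\lambda^2\frac{\varepsilon^3}{\gamma^3}+\frac{\lambda L}{\ln^2r}\cdot\frac{\varepsilon^3\ln(1/\gamma)}\gamma\right].\tag{7}$$

For $r=L^{1/4}$ we have $r^2\lambda^2\le C\rho^2$, $r\lambda^2\le C\rho^3$ and $\lambda L/\ln^2r=16\rho^3$. Also $\ln(1/\gamma)/\gamma\le\gamma^{-3}$. So (7) is at most $1/4$ for all $\gamma\ge\gamma^*:=C_1\rho\varepsilon$, where $C_1$ is a large absolute constant. For $r=4$, the same holds with $\gamma^*:=C_1\lambda\varepsilon(1+\varepsilon^2L\ln(1/\varepsilon))$.

In both cases $\gamma^*\ge1/n$, because $R^*\ge1/2$. The guesses below $\gamma^*$ sum to at most $2\gamma^*$. The $j$-th guess after those, for $j\ge0$, is at most $2^{j+1}\gamma^*$ and is reached with probability at most $4^{-j}$. Lemma 3 gives

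$$\mathbb E[R(n)]\le44n\Big(2\gamma^*+\sum_{j\ge0}2^{j+1}4^{-j}\gamma^*\Big)=264\,\gamma^*n.$$

Since $\varepsilon n=16R^*(G,n)$, both bounds follow. □

**Remark.** The second bound shows where the price is paid. It is $O(\ln\ln K)\cdot R^*$ as soon as $\varepsilon^2\ln(1/\varepsilon)\le1/\ln K$. Its extra term is $\ln K\cdot(R^*)^3/n^2$, up to factors of $\lambda$ and $\ln(1/\varepsilon)$. A term of this form is necessary: on the graphs of Theorem 2, local policies have worst-case regret at least $c\rho^3(R^*)^3/n^2$.

## 4 VOTE-N POLICY

A guarantee that holds with probability $1-\delta$ requires about $\ln(1/\delta)$ times more observations, even when the graph is known. We now show that, for small $\delta$, these rounds suffice to learn the hubs as well.

Fix $\delta\le1/(Kn)$ and let $\Lambda=\ln(1/\delta)$. Let $R^*_\delta(G,n)$ be the infimum of the values $Q$ for which some policy, knowing $G$, has $\mathbb P(R(n)>Q)\le\delta$ under all reward distributions.

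VOTE-N keeps a set $A$ of active arms and a cost estimate $c_j$ for every arm. As in the UCB-MaxN policy of [3], the arm that needs observing is distinguished from the arm used to observe it. Here the second arm is elected by votes, and cheap arms gain more from each vote.

**Algorithm 3** VOTE-N

```
A ← V
for z = 1/2, 1/4, 1/8, ... do                     (one phase)
  if |A| = 1 then pull that arm in all remaining rounds
  c_j ← z for j ∈ A;  m ← ⌈24Λ/z²⌉
  w_j ← 1 for j ∈ V;  o_i ← 0 for i ∈ A
  while B := {i ∈ A : o_i < m} is nonempty do     (one step)
    draw I ∈ B with probability proportional to 2^(−o_I)
    independently, draw J ∈ V with probability proportional to w_J
    pull I to read N(I), and discard the rewards
    with probability z/c_J:
      pull J; for i ∈ N(J) ∩ B, record its reward and increment o_i
    w_j ← w_j (1 + z/(2c_j)) for j ∈ N(I)
  end while
  remove from A each arm whose recorded mean in this phase
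    is more than z below the largest one
end for
```

Let $\Delta_{\min}$ be the second smallest gap, which is zero if several arms are optimal. Define

$$D(z):=\min\Big\{\sum_j\max(\Delta_j,z)\,x_j\ :\ x\ge0,\ \ x(N(i))\ge1\text{ whenever }\Delta_i\le3z\Big\}.$$

**Theorem 4.** *For every graph and choice of reward distributions, with probability at least $1-\delta$, VOTE-N satisfies both*

$$R(n)\le C\Lambda+C\sum_{\substack{z\in\{1/2,1/4,\dots\}\\3z\ge\Delta_{\min}}}\min\Big\{\frac{\Lambda D(z)}{z^2},\ nz\Big\}\tag{8}$$

*and*

$$R(n)\le C\,R^*_\delta(G,n).\tag{9}$$

*Proof.* At most $n$ phases begin before the horizon.

*Estimates.* By Hoeffding's inequality, all recorded means are within $z/4$ of the true means, except with probability $2Kn\delta^3\le\delta/2$. On this event no optimal arm is removed. An arm active in phase $z$ has gap at most $3z$, and an arm removed in that phase has gap more than $z/2$. So throughout phase $z$,

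$$\Delta_j\le3c_j\quad\text{and}\quad c_j\le2\max(\Delta_j,z)\qquad\text{for all }j.\tag{10}$$

*Length of a phase.* Let $\Phi=\sum_jw_j$ and $\Psi=\sum_{i\in B}2^{-o_i}$. Given the past, let $g$ be the expectation of $\mathbf 1\{J\in N(I)\}\,z/c_J$.

The next value of $\Phi$ depends only on $I$, and has mean $\Phi(1+g/2)$. The next value of $\Psi$ depends only on $J$ and on whether $J$ is pulled. By the symmetry of $G$, it has mean at most $\Psi(1-g/2)$. The two values are conditionally independent, so $\Phi\Psi$ is a supermartingale. It starts at no more than $K^2$. Except with probability $\delta/4$, it stays below $4nK^2/\delta$ in all phases. While a phase is unfinished, $\Psi\ge2^{-m}$, and hence $\ln\Phi\le2m$.

Let $x$ attain $D(z)$. A vote for $j$ raises $\ln w_j$ by at least $z/(3c_j)$, and $x(N(I))\ge1$ at every step. If the phase is unfinished after $t$ steps, (10) therefore gives

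$$\frac{zt}3\le\sum_jx_jc_j\ln w_j\le2D(z)\ln\Phi\le4mD(z).$$

Let $H_z\le n$ be the number of steps begun in phase $z$. Since $D(z)\ge z$, we get $zH_z\le13mD(z)\le C\Lambda D(z)/z^2$.

*Regret.* By (10), a step has regret at most $3z+3Y$, where $Y=c_J\mathbf 1\{J\text{ is pulled}\}$. The variable $Y$ lies in $[0,1]$ and has conditional mean at most $z$. So $\exp\sum(Y-2z)$, summed over the steps so far, is a supermartingale. Except with probability $\delta/4$, this gives $R(n)\le9\sum_zzH_z+3\ln(4/\delta)$. A phase has steps only if at least two arms are active, which requires $3z\ge\Delta_{\min}$. This proves (8).

*Comparison with a known graph.* Let $Q>R^*_\delta(G,n)$ and $\zeta=4Q/n$. If $\zeta>1/4$, then $R(n)\le n\le16Q$. Otherwise, take a policy that guarantees regret $Q$ with probability $1-\delta$, and any nonempty $S\subseteq V$.

Use the instances and the modification from the proof of Lemma 1, with $\zeta$ in place of $\varepsilon$. Then $\mathbb P_i(E_i)\ge1-\delta$, and at most $\zeta n$ pulls fall outside $S$. All but at most one $i\in S$ have $\mathbb P_0(E_i)\le1/2$. For those arms, the data processing inequality gives

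$$4\zeta^2\,\mathbb E_0[O_i(n)]\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\Lambda/2-\ln2\ge\Lambda/4.$$

So $x_j=16\zeta^2\mathbb E_0[T_j(n)]/\Lambda$ satisfies $x(N(i))\ge1$ for all but at most one $i\in S$, and

$$\zeta\,x(S)+x(V\setminus S)\le32\zeta^3n/\Lambda.$$

When $|S|=2$ the left side is at least $\zeta$, which shows that $\Lambda\le32\zeta^2n$. Adding unit weight on the exceptional arm therefore covers any $S$ entirely, with the left side at most $64\zeta^3n/\Lambda$.

For $z\ge\zeta$, apply this to $S=\{i:\Delta_i\le3z\}$. It gives $D(z)\le(3z/\zeta)\cdot64\zeta^3n/\Lambda$, so the corresponding term of (8) is at most $192\zeta^2n/z$. These terms sum to at most $384\zeta n$. The terms with $z<\zeta$ sum to at most $2\zeta n$, and $\Lambda\le8\zeta n$. Thus (8) implies $R(n)\le CQ$. Letting $Q$ decrease to $R^*_\delta(G,n)$ proves (9). □

**Remark.** Suppose the optimal arm is unique. Let $\mathcal C$ be a clique covering of the other arms, and let $\Delta_S$ be the smallest gap in the clique $S\in\mathcal C$. For $3z\ge\Delta_{\min}$, put unit weight on the optimal arm and on the best arm of each clique with $\Delta_S\le3z$. This shows that $D(z)\le6z\,|\{S\in\mathcal C:\Delta_S\le3z\}|$. With $\delta=1/(Kn)$, (8) gives

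$$\mathbb E[R(n)]\le C\ln(Kn)\sum_{S\in\mathcal C}\frac1{\Delta_S}.$$

Removing the additive term linear in $K$ from such clique bounds was the purpose of UCB-MaxN. The bound (8) can be much smaller, since one cheap hub may replace many cliques.

## 5 EXAMPLES

Two simple networks show why voting and symmetry are needed. In both, $n=\lfloor K/4\rfloor$. A center and one other arm are chosen uniformly at random. The latter has reward $1$, and all other arms have reward $0$.

### 5.1 THE STAR

Join the center to every other arm. A policy that knows the graph can pull the center about $L^{1/3}n^{2/3}$ times and then commit to the empirically best arm. So $R^*\le CL^{1/3}n^{2/3}$.

UCB-N gives priority to arms it has never observed. Unless its first pull is the center, it pulls only leaves, and its expected regret is at least $n/2$. It thus loses a factor of order at least $(K/\ln K)^{1/3}$, whereas SIEVE-N loses at most $C\rho$.

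### 5.2 THE DIRECTED STAR

Now let the center observe every arm, while each other arm observes only itself. The bound on $R^*$ is unchanged. A local policy sees the same feedback until it pulls one of the two special arms, so it misses both with probability at least $1-2n/K\ge1/2$. On directed graphs, every local policy therefore loses a factor $\Omega((K/\ln K)^{1/3})$.

## 6 CONCLUSION AND FUTURE WORK

Knowing an undirected side observation graph in advance is worth a factor $\Theta((\ln K/\ln\ln K)^{1/3})$ in minimax expected regret, in the worst case over graphs and horizons. At confidence $1-1/(Kn)$ or higher it is worth only a constant factor. Neighborhoods are thus almost enough for optimal learning, even on networks too large to crawl. The structure behind the first result is the alternative of Lemma 2 between dense sets and sets covered by hubs.

Our constants are not optimized, and we have not evaluated the policies on data. We also leave open the exact price at intermediate confidence levels, and whether the factor $\ln\ln K$ in the second bound of Theorem 3 can be replaced by a constant.
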